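\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Herm}{\operatorname{Herm}}
\allowdisplaybreaks

\begin{document}
\title{The price of delay in linear-quadratic Bayesian multi-cluster games: A phase formula for the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the regret caused by feedback delays in multi-cluster games whose clusters have private information and see only some of each other's decisions. The games are linear-quadratic and strongly monotone, with publicly priced coupled equality constraints. The benchmark is the round-by-round Bayesian equilibrium with timely feedback, and nothing is assumed about its path length. Let $T$ be the horizon, let $d$ bound the delays, and let $K-1$ bound the total drift of the data, with $Kd\le T$. Suppose that the decisions of neighbors in a graph are seen within $d$ rounds and all other decisions after $h>d$ rounds. For every such game and graph, the optimal regret, in the worst case over priors, signals and delays, is $Kd(\min\{h,T/K\}/d)^{\gamma+o(1)}$. Here $\pi\gamma/2$ is the infimal phase of the Karush--Kuhn--Tucker matrix after multiplication by a matrix supported on the graph, and it can be computed from linear matrix inequalities. Without coupled constraints, $\gamma$ vanishes for weighted potential games, but it is positive for almost every game on a sufficiently sparse graph, even a connected one. For arbitrary link latencies, integrating the exponent over time scales gives an upper bound, which is matched under a regularity condition. The formula also gives the worst-case growth exponent of the squared equilibrium path length in replicated games whose clusters only merge or only split.
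\end{abstract}

\section{Introduction}

Multi-cluster games model firms, fleets and coalitions whose members cooperate with one another and compete with everyone else. Rival clusters do not disclose their cost data. What a cluster knows about its rivals comes from its own feedback and from the decisions that reach it through a network, and both arrive late. A basic question is how much this lateness costs, and how the cost depends on the game and on the network.

Online equilibrium tracking has been studied with coupled constraints \cite{Lu,Meng} and without them \cite{Duvocelle,Hadiji}, and delayed learning with several agents is treated in \cite{Hsieh,Esposito}. Liu, Wen, Fang, Huang and Chen \cite{Liu} formulated online generalized Nash equilibrium (GNE) learning for multi-cluster games with heterogeneous delays and partial-decision information. They named time-varying clusters as a further problem, and open coalitions have since been considered in \cite{Lei}. The path-length bounds in \cite{Meng,Duvocelle,Hadiji,Liu} take the motion of the equilibrium as given. The game and the network then affect the constants but not the exponents.

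When information is private, however, the motion of the equilibrium is itself an outcome of the game. The natural benchmark is the Bayesian equilibrium \cite{Radner,Ui}, and it moves whenever somebody learns something, even if the costs never change. A single cluster facing a fixed unknown linear cost term follows a martingale, so a delay of $d$ rounds costs it $\mathcal O(d)$ in total. Competing clusters also revise their forecasts of each other's forecasts, and the martingale argument fails.

Two lines of work are closest to this issue. In economics, the equilibria of linear models under all information structures have been described by orthogonality conditions, with actions serving as signals. This is done in \cite{BHM} for static volatility and in \cite{CU} for dynamic models, and the same device is used here. In numerical analysis, the squared increments of $n$ nested Galerkin approximations are known to sum to $\mathcal O(n^{1-\delta})$, with $\delta>0$ depending on stability constants \cite{Feischl,Gantumur,FN}, and polynomial growth can occur \cite{Gantumur}. These results imply sublinear regret in the special case of fixed data, no coupled constraints and no observed decisions. They do not give the exponent of a given game, and they involve no network.

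The main contributions of this paper, all for strongly monotone linear-quadratic Bayesian games, are as follows.
\begin{enumerate}
\item The growth exponent of the price of delay is determined for every game and every observation graph (Corollary~\ref{c1}). It is given by a finite-dimensional phase minimization.
\item For arbitrary link latencies, an upper bound is proved in which each time scale contributes the exponent of the links that are fast enough at that scale (Theorem~\ref{t1}). It is matched in the exponent under a regularity condition (Theorem~\ref{t2}).
\item Connectivity alone is shown not to keep the price of delay bounded (Corollary~\ref{c2}). Relaying all decisions, even slowly, makes it bounded in the horizon for a fixed drift budget.
\item The same formula gives the exponent of the squared path length in deterministic replicated games with merging or splitting clusters (Corollary~\ref{c3}).
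\end{enumerate}
The upper bounds adapt the multiplier method of robust control \cite{MR}, with matrix phases in the sense of \cite{Wang}. The lower bounds build equilibria from multivariate fractional Brownian motions \cite{DP}.

Section~\ref{s2} formulates the problem, and Section~\ref{s3} gives the optimal decision rule. Section~\ref{s4} states the results, Section~\ref{s5} works out two examples, and Section~\ref{s6} concludes. The proofs are in the Appendix.

\textbf{Notation}. Let $[N]=\{1,\dots,N\}$, and let $\iota$ be the imaginary unit. The Euclidean and spectral norms are written $|\cdot|$. For random vectors, $\langle y,z\rangle=\Ex[y^\top z]$ and $\|z\|^2=\Ex|z|^2$, and $\perp$ denotes orthogonality in $L^2$. For a complex matrix, $\Herm M=(M+M^*)/2$, and $\Real M$ is the entrywise real part. The positive constants $c,C$ may change from line to line. In the theorems and corollaries they depend only on the matrix $A$ below and on $\varepsilon$.

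\section{Problem Formulation}\label{s2}

There are $N$ clusters. The agents of cluster $i$ agree on a decision $x_i\in\mathbb R$. Up to terms free of $x_i$, their local costs at round $t\in[T]$ add up to
\[
f^{i,t}(x)=\tfrac12J_{ii}x_i^2+x_i\Big(\sum_{k\ne i}J_{ik}x_k-\theta_{i,t}\Big).
\]
The clusters share $m\ge0$ constraints $Gx=b_t$, with common multiplier $\mu\in\mathbb R^m$. The matrices $J$ and $G$ are fixed, while $\theta_t$ and $b_t$ are random. Put $p=N+m$ and
\[
A=\begin{bmatrix}J&G^\top\\-G&0\end{bmatrix},\quad
z=\begin{bmatrix}x\\ \mu\end{bmatrix},\quad
q_t=\begin{bmatrix}\theta_t\\-b_t\end{bmatrix}.
\]
Under complete information, the variational GNE (vGNE) solves the Karush--Kuhn--Tucker system $Az=q_t$.

\begin{assumption}\label{a1}\textbf{(Strong monotonicity)}
$J+J^\top\succ0$, and $G$ has full row rank.
\end{assumption}

\begin{assumption}\label{a2}\textbf{(Bounded drift)}
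$\|q_t\|\le1$ for all $t$, and $\sum_{t<T}\|q_{t+1}-q_t\|\le K-1$ for an integer $K\ge1$.
\end{assumption}

The case $K=1$ is a fixed but unknown game. Index $N+k$ stands for an operator who posts the price $\mu_k$. Each index $i\in[p]$ has a filtration $(\mathcal F_{i,t})_t$, which describes what it knows when its feedback is on time. The signals that generate these filtrations are arbitrary and may be correlated.

\begin{definition}\textbf{(Bayesian vGNE)}
A square-integrable process $z_t^*=(x_t^*,\mu_t^*)$ is a Bayesian vGNE if $z^*_{i,t}$ is $\mathcal F_{i,t}$-measurable and the residual $r_t=Az_t^*-q_t$ satisfies
\begin{equation}\label{eq}
\Ex[r_{i,t}\mid\mathcal F_{i,t}]=0,\qquad i\in[p],\ t\in[T].
\end{equation}
\end{definition}

Thus each cluster minimizes its expected cost in the current round, payments included, and each constraint holds in conditional expectation.

\begin{assumption}\label{a3}\textbf{(Partial-decision information)}
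There are latencies $h_{ij}\in\{0,1,\dots,\infty\}$ such that $z^*_{j,u}$ is $\mathcal F_{i,t}$-measurable whenever $u+h_{ij}\le t$. Own decisions and all prices are seen at once: $h_{ij}=0$ if $j=i$ or $j>N$.
\end{assumption}

Under delays, cluster $i$ must act on a smaller $\sigma$-field $\mathcal H_{i,t}$. Let $\mathcal F_{i,u}$ be trivial for $u\le0$.

\begin{assumption}\label{a4}\textbf{(Delay condition)}
$\mathcal F_{i,t-d}\subseteq\mathcal H_{i,t}\subseteq\mathcal F_{i,t}$ for an integer $d\ge1$ with $Kd\le T$.
\end{assumption}

This allows delays that vary across agents and rounds, provided every observation reaches the whole cluster within $d$ rounds. Both $d$ and $K$ may grow with $T$.

Let $\mathcal L^{i,t}(y)=f^{i,t}(y,x^*_{-i,t})+[G^\top\mu_t^*]_i\,y$. For square-integrable $\mathcal H_{i,t}$-measurable decisions $x_{i,t}$, the system-wise regret is
\[
\mathcal R(T)=\sum_{t=1}^T\sum_{i=1}^N\Ex\big[\mathcal L^{i,t}(x_{i,t})-\mathcal L^{i,t}(x^*_{i,t})\big].
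\]

\begin{definition}\textbf{(Price of delay)}
Fix $A$, $(h_{ij})$, $T$, $K$ and $d$. An environment consists of data $(q_t)$, $\sigma$-fields $\mathcal F_{i,t},\mathcal H_{i,t}$ and a Bayesian vGNE that satisfy Assumptions~\ref{a2}--\ref{a4}. The price of delay $\mathcal P$ is the supremum, over environments, of the smallest achievable $\mathcal R(T)$.
\end{definition}

\begin{remark}
As in \cite{Liu}, each cluster is evaluated with its rivals held at equilibrium. The decisions it observes are likewise the equilibrium ones. Hence $\mathcal R(T)$ adds up what each cluster loses by being the only one that is late. If $m=0$ and no decisions are observed, the same quantity describes the case in which all clusters are late together. The model differs from that of \cite{Liu}, which has general convex costs, inequality constraints and a complete-information benchmark.
\end{remark}

Assumption~\ref{a1} is in force from now on.

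\section{Algorithm Development}\label{s3}

Expanding the quadratic $\mathcal L^{i,t}$ at $x^*_{i,t}$ produces the linear term $r_{i,t}(x_{i,t}-x^*_{i,t})$, which has mean zero by (\ref{eq}). Therefore
\begin{equation}\label{reg}
\mathcal R(T)=\sum_{t=1}^T\sum_{i=1}^N\tfrac12J_{ii}\|x_{i,t}-x^*_{i,t}\|^2 .
\end{equation}
The optimal decision is $\Ex[x^*_{i,t}\mid\mathcal H_{i,t}]$. By (\ref{eq}) and the tower property, it is the decision made by Algorithm~1.

\begin{algorithm}
\caption{Best response to delayed estimates, for cluster $i$}
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item[] Pool the observations that have arrived, obtaining $\mathcal H_{i,t}$.
\item[] Set $\hat\theta=\Ex[\theta_{i,t}\mid\mathcal H_{i,t}]$ and $\hat z_j=\Ex[z^*_{j,t}\mid\mathcal H_{i,t}]$ for $j\ne i$.
\item[] Play $x_{i,t}=\big(\hat\theta-\sum_{j\ne i}A_{ij}\hat z_j\big)/J_{ii}$.
\end{enumerate}
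\textbf{end for}
\end{algorithm}

The algorithm uses the joint law of the environment and has no tuning parameters. Since it is optimal in every environment, its worst-case regret equals $\mathcal P$.

\begin{remark}
The mean-square constraint violation $\sum_{t,k}\|\Ex[[Gx_t-b_t]_k\mid\mathcal F_{N+k,t}]\|^2$ is at most $|G|^2\sum_t\|x_t-x_t^*\|^2\le C\mathcal R(T)$. All upper bounds below therefore apply to it as well.
\end{remark}

\section{Main Results}\label{s4}

The phase of a real matrix $M$ with $M+M^\top\succ0$ is
\[
\angle M=\max_{0\ne v\in\mathbb C^p}|\arg v^*Mv|\in[0,\pi/2).
\]
It vanishes exactly when $M$ is symmetric. For a set of links $E\subseteq[p]^2$, let $\mathcal D(E)$ be the space of real matrices that vanish outside $E$. The links available at time scale $s$ form the set $E(s)=\{(i,j):h_{ij}\le s\}$.

\begin{definition}\textbf{(Delay exponent)}
For $E\supseteq E(0)$, let
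\begin{equation}\label{gamma}
\gamma(E)=\frac2\pi\inf_D\ \angle(D^\top A),
\end{equation}
where $D\in\mathcal D(E)$ and $D^\top A+A^\top D\succ0$. Write $\gamma(s)=\gamma(E(s))$.
\end{definition}

The matrix $D_0=\left[\begin{smallmatrix}I&\eta G^\top\\0&I\end{smallmatrix}\right]$ lies in $\mathcal D(E(0))$, and
\[
z^\top D_0^\top Az=x^\top Jx+\eta\,\mu^\top GJx+\eta|G^\top\mu|^2
\]
is positive definite for small $\eta>0$. Fix such an $\eta$. It follows that $\gamma(s)$ is a nonincreasing step function with values in $[0,1)$. For $E=[p]^2$, the choice $D=A$ attains $\gamma(E)=0$.

The first lemma shows that $\gamma(E)$ can be computed by bisection over linear matrix inequalities, and gives its dual description.

\begin{lemma}\label{l1}
Let $E\supseteq E(0)$ and $\alpha\in(0,1)$. Then $\gamma(E)<1-\alpha$ if and only if $\Herm(e^{-\iota\pi\alpha/2}D^\top A)\succ0$ for some $D\in\mathcal D(E)$. Otherwise there is a nonzero Hermitian $S\succeq0$ with
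\begin{equation}\label{dual}
\big[A\Real(e^{-\iota\pi\alpha/2}S)\big]_{ij}=0\quad\text{for all }(i,j)\in E.
\end{equation}
Every such $S$ has $S_{ii}>0$ for some $i\le N$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Call $E$ \emph{regular} if (\ref{dual}) has a solution $S\succ0$ whenever $0<1-\alpha<\gamma(E)$.

The next two lemmas concern finite sequences $(z_t,r_t)$ of square-integrable random vectors in $\mathbb R^p$. For such a sequence, put $q_t=Az_t-r_t$ and
\[
Q[a,b]=\sum_{t=a}^{b-1}\|z_{t+1}-z_t\|^2,\quad V[a,b]=\sum_{t=a}^{b-1}\|q_{t+1}-q_t\| .
\]
In both lemmas, $D^\top A+A^\top D\succ0$, $g=\frac2\pi\angle(D^\top A)$, and $C$ depends only on $A$ and $D$.

\begin{lemma}\label{l2}
Suppose that $\|z_t\|,\|r_t\|\le B$ for $t\in[n]$ and that $\langle Dz_u,r_t\rangle=0$ for $u<t$. Then
\[
Q[1,n]\le Cn^gB\big(B+V[1,n]\big)+C\sum_{t=1}^n|\langle Dz_t,r_t\rangle| .
\]
\end{lemma}
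\begin{proof}See Appendix B.\end{proof}

Call $(z_t,r_t)$ an \emph{$E$-sequence} if $r_{i,t}\perp z_{j,u}$ in two cases: when $(i,j)\in E(0)$ and $u\le t$, and when $(i,j)\in E$ and $u<t$.

\begin{lemma}\label{l3}
Let $D\in\mathcal D(E)$. Every $E$-sequence with $\|q_t\|\le1$ satisfies $\|z_t\|\le C$ and, for all $a<b$,
\[
Q[a,b]\le C(b-a)^g\big(\|z_b-z_a\|^2+V[a,b]\big).
\]
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

The last lemma provides the processes used in the lower bound.

\begin{lemma}\label{l4}
Let $0<s_0<\dots<s_L$ and $E_\ell=\{(i,j):h_{ij}<s_\ell\}$. For $\ell\in[L]$, let $S_\ell\succeq0$ be a nonzero solution of (\ref{dual}) for $E_\ell$ and some $\alpha_\ell\in(0,1)$, with $S_\ell\succ0$ for $\ell\ge2$. Then there is a centered Gaussian process $Z(u)\in\mathbb R^p$, with first $N$ coordinates $X(u)$, such that:
\begin{enumerate}
\item[(a)] $\|Z(s_L)\|\le C$;
\item[(b)] $\|X(u+2s_0)-X(u)\|^2\ge c\prod_{\ell=1}^L(s_{\ell-1}/s_\ell)^{\alpha_\ell}$ for all $u$;
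\item[(c)] $[A(Z(s_L)-Z(u))]_i\perp Z_j(v)$ for $0\le v\le u\le s_L$, provided that $(i,j)\in E_1$, or that $(i,j)\in E_L$ and $u-v\ge h_{ij}$.
\end{enumerate}
The constants depend only on the pairs $(\alpha_\ell,S_\ell)$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

Let $h_{\max}=\max_{i,j}h_{ij}$ and $T_0=\min\{T/K,\max\{d,h_{\max}\}\}$, and define
\begin{equation}\label{psi}
\Psi=Kd\,\exp\Big(\int_d^{T_0}\frac{\gamma(s)}{s}\,\mathrm ds\Big).
\end{equation}

\begin{theorem}\label{t1}
For every $\varepsilon>0$ and every environment, Algorithm~1 satisfies
\[
\mathcal R(T)+\sum_{t>d}\|z^*_t-z^*_{t-d}\|^2\le C\,\Psi\,(T_0/d)^\varepsilon .
\]
One may take $\varepsilon=0$ if the infimum in (\ref{gamma}) is attained for every $E(s)$ with $d\le s<T_0$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{theorem}\label{t2}
Let $[s_0,s_1),\dots,[s_{L-1},s_L)$, with $s_0=d$, be the maximal subintervals of $[d,T_0)$ on which $\gamma(s)$ is constant and positive. Let $E_\ell=\{(i,j):h_{ij}<s_\ell\}$.
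\begin{enumerate}
\item[(a)] In all cases, $\mathcal P\ge cKd$.
\item[(b)] If $L\le1$, then $\mathcal P\ge c\Psi$.
\item[(c)] If $E_2,\dots,E_L$ are regular, then $\mathcal P\ge c\,\Psi\,(T_0/d)^{-\varepsilon}$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\begin{corollary}\label{c1}
Let $E=E(d)$, and suppose that all other links have the same latency $h\in(d,\infty]$. Put $\Lambda=\min\{h,T/K\}/d$. Then, for every $\varepsilon>0$,
\[
cKd\,\Lambda^{\gamma(E)}\le\mathcal P\le CKd\,\Lambda^{\gamma(E)+\varepsilon}.
\]
If the infimum in (\ref{gamma}) is attained, then $\mathcal P=\Theta(Kd\,\Lambda^{\gamma(E)})$.
\end{corollary}
\begin{proof}
Here $\gamma(s)=\gamma(E)$ on $[d,T_0)$, so Theorem~\ref{t1} and Theorem~\ref{t2}(b) apply.
\end{proof}

\begin{remark}
Since $\gamma(0)<1$, the price of delay is $o(T)$ if and only if $Kd=o(T)$, whatever the network. The network determines the rate. In Corollary~\ref{c1}, $h$ can be read as the time needed to relay a decision to non-neighbors. Relaying replaces $T/K$ by $\min\{h,T/K\}$, although no cost data are exchanged.
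\end{remark}

\begin{remark}
Some condition is needed in Theorem~\ref{t2}(c). For two games that neither interact nor observe each other, $\gamma(s)$ is the pointwise maximum of their exponents. Applying Theorem~\ref{t1} to each game separately gives only the larger of the two integrals, which can be smaller than the integral of the maximum.
\end{remark}

\begin{corollary}\label{c2}
Let $m=0$, and let $E$ consist of the edges of an undirected graph together with all self-loops.
\begin{enumerate}
\item[(a)] Suppose that $WJ$ is symmetric for some positive diagonal $W$, or that $J\in\mathcal D(E)$. Then $\gamma(E)=0$, and the infimum is attained.
\item[(b)] If the graph is not complete, every number in $(0,1)$ equals $\gamma(E)$ for some strongly monotone $J$.
\item[(c)] If the maximum degree $\Delta$ satisfies $2(\Delta+1)^2\le N-1$, then $\gamma(E)>0$ for Lebesgue-almost every strongly monotone $J$.
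\end{enumerate}
\end{corollary}
\begin{proof}See Appendix G.\end{proof}

The results also apply to deterministic games with time-varying clusters. Let $m=0$, and replicate the game in $\nu$ markets. Agent $(i,\omega)$ has role $i$ in market $\omega\in[\nu]$. Its cost is
\[
\tfrac12J_{ii}x_{i\omega}^2+x_{i\omega}\Big(\sum_{k\ne i}J_{ik}x_{k\omega}-\theta_{i\omega}\Big),
\]
where $\nu^{-1}\sum_{i,\omega}\theta_{i\omega}^2\le1$. At each round, the agents of each role are partitioned into clusters. A cluster takes one common decision to minimize the sum of its members' costs. Let $x_t^*\in\mathbb R^{N\nu}$ be the Nash equilibrium among the clusters, which exists and is unique by strong monotonicity.

\begin{corollary}\label{c3}
Let $Q_T$ be the supremum of $\nu^{-1}\sum_{t<T}|x^*_{t+1}-x^*_t|^2$ over all $\nu$, all such $\theta$, and all histories in which clusters only merge or only split. Let $\gamma_0$ be the value of (\ref{gamma}) with $D$ restricted to diagonal matrices. Then $cT^{\gamma_0}\le Q_T\le CT^{\gamma_0+\varepsilon}$ for all $T\ge2$ and $\varepsilon>0$.
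\end{corollary}
\begin{proof}See Appendix H.\end{proof}

\section{Analytical examples}\label{s5}

Both examples have $m=0$.

\emph{Two clusters.} For $D=\operatorname{diag}(1,w)$ with $DJ+J^\top D\succ0$,
\[
\tan\angle(DJ)=\frac{|J_{12}-wJ_{21}|}{\sqrt{4wJ_{11}J_{22}-(J_{12}+wJ_{21})^2}} .
\]
Suppose that $J_{12}J_{21}<0$. The numerator is at least $2\sqrt{w|J_{12}J_{21}|}$, and the denominator is at most $2\sqrt{wJ_{11}J_{22}}$. Both bounds are equalities at $w=|J_{12}/J_{21}|$. Hence
\[
\gamma_0=\frac2\pi\arctan\sqrt{\frac{|J_{12}J_{21}|}{J_{11}J_{22}}}.
\]
For $J=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ and $K=1$, the price of delay is $\Theta(\sqrt{dT})$ when no decisions are observed. It is $\Theta(\sqrt{dh})$ when decisions are exchanged after $h\in(d,T]$ rounds. For symmetric $J$ it is $\Theta(d)$ in both cases.

\emph{A ring.} Let $J$ be circulant, and let $h_{ij}$ be a nondecreasing function of the distance on a ring. Each $E(s)$ is then the set $E^{(k)}$ of pairs within some distance $k$. The inequality in Lemma~\ref{l1} is preserved by averaging over rotations, so $D$ may be taken circulant. Its eigenvalues $\hat D(\xi)$, $\xi\in\frac{2\pi}N\mathbb Z$, are the values of a trigonometric polynomial of degree at most $k$ with real coefficients. Thus
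\[
\gamma(E^{(k)})=\frac2\pi\inf_{\hat D}\max_\xi\big|\arg\big(\overline{\hat D(\xi)}\hat J(\xi)\big)\big|,
\]
where $\hat D$ has no zeros at these frequencies.

Every $E^{(k)}$ is regular. Indeed, suppose that (\ref{dual}) has no solution $S\succ0$ for some $0<1-\alpha<\gamma(E^{(k)})$. By separation, some $\Herm(e^{-\iota\pi\alpha/2}D^\top J)$ with $D\in\mathcal D(E^{(k)})$ is nonzero and positive semidefinite. Averaging preserves its positive trace, so $D$ may be taken circulant and nonzero. The nonzero values of $\overline{\hat D}\hat J$ then have argument at most $\pi(1-\alpha)/2$ in absolute value. The polynomial $\hat D$ vanishes at no more than $2k$ frequencies. By interpolation and conjugate symmetry, some real circulant $D'\in\mathcal D(E^{(k)})$ has $\hat D'=\hat J$ at those frequencies. Using $D+\delta D'$ with $\delta\downarrow0$ gives $\gamma(E^{(k)})\le1-\alpha$, a contradiction. Consequently $\mathcal P=\Psi\,(T_0/d)^{o(1)}$ for all such games and latencies.

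Several positive exponents do occur. Let $N=5$, and let $\hat J(2\pi/5)$ and $\hat J(4\pi/5)$ have arguments $\phi_1$ and $-\phi_2$, where $\phi_1>\phi_2>0$. Then $\gamma(E^{(0)})=2\phi_1/\pi$. For $k=1$, the imaginary part of $\hat D$ is a multiple of $\sin\xi$, so it has the same sign at both frequencies. It can reduce one of the two phase errors but not both. Hence $2\phi_2/\pi\le\gamma(E^{(1)})<2\phi_1/\pi$.

\section{Conclusion}\label{s6}

In strongly monotone linear-quadratic Bayesian multi-cluster games, the price of delay is governed by how nearly the game matrix can be symmetrized using the available links. This gives the exact exponent for every observation graph, and for all latency profiles that satisfy a regularity condition. The subpolynomial factors when the infimum is not attained remain undetermined, as does the exponent for irregular profiles with several time scales. Nonquadratic costs, inequality constraints and far-sighted clusters are also outside the present results.

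\appendix

\subsection{Proof of Lemma 1}
Put $a=\pi\alpha/2$. For real $M$, the set $\{v^*Mv:v\ne0\}$ is closed under conjugation. Hence $\Herm(e^{-\iota a}M)\succ0$ holds exactly when every $w$ in this set satisfies $\cos a\Real w>\sin a\,|\operatorname{Im}w|$. This means that $M+M^\top\succ0$ and $\angle M<\pi/2-a$, which proves the first claim.

Otherwise, the real subspace $\{\Herm(e^{-\iota a}D^\top A):D\in\mathcal D(E)\}$ misses the open cone of positive definite Hermitian matrices. Separation gives a nonzero $S\succeq0$ such that, for all $D\in\mathcal D(E)$,
\[
0=\Real\operatorname{tr}(e^{-\iota a}D^\top AS)=\sum_{i,j}D_{ij}[A\Real(e^{-\iota a}S)]_{ij}.
\]
This is (\ref{dual}).

If $S_{ii}=0$ for all $i\le N$, then $S=\operatorname{diag}(0,S')$. Since $E$ contains all pairs with $j>N$, (\ref{dual}) gives $G^\top\Real(e^{-\iota a}S')=0$. As $G^\top$ is injective, $\cos a\operatorname{tr}S'=0$. Thus $S=0$, a contradiction.

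\subsection{Proof of Lemma 2}
Let $\alpha=1-g\in(0,1]$ and $M=D^\top A$. The binomial series gives
\[
(1-\zeta)^\alpha=1-\sum_{k\ge1}w_k\zeta^k\quad(|\zeta|\le1),
\]
with $w_k\ge0$ and $\sum_kw_k=1$. Since $\min\{1,y\}\le2(1-e^{-y})$ for $y\ge0$,
\begin{equation}\label{tail}
\sum_kw_k\min\{k,n\}\le2n(1-e^{-1/n})^\alpha\le2n^g .
\end{equation}
Extend all sequences $n$-periodically, and set
\[
y_t=z_t-\sum_kw_kz_{t-k},\qquad I=\sum_{t=1}^n\langle Dy_t,Az_t\rangle .
\]

Let $\hat z(\xi)$, $\xi\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, be the unitary discrete Fourier transform of $z$. By Parseval's identity,
\[
I=\sum_{\xi\ne0}\Real\Big(\overline{(1-e^{-\iota\xi})^\alpha}\ \Ex[\hat z(\xi)^*M\hat z(\xi)]\Big).
\]
The first factor has argument $\pm\alpha(\pi-|\xi|)/2$. The second has modulus at least $c\|\hat z(\xi)\|^2$, and its argument is at most $\pi g/2$ in absolute value. The argument of the product is therefore at most $\pi/2-\alpha|\xi|/2$ in absolute value. Moreover, $\sin(\alpha|\xi|/2)\ge\frac\alpha2|1-e^{\iota\xi}|$ and $|1-e^{\iota\xi}|^\alpha\ge\frac12|1-e^{\iota\xi}|$. It follows that
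\begin{equation}\label{low}
I\ge c\sum_\xi|1-e^{\iota\xi}|^2\|\hat z(\xi)\|^2\ge c\,Q[1,n].
\end{equation}

On the other hand, $Az_t=r_t+q_t$ and periodicity give
\begin{align*}
I={}&\sum_t\langle Dz_t,r_t\rangle-\sum_kw_k\sum_t\langle Dz_{t-k},r_t\rangle\\
&+\sum_kw_k\sum_t\langle Dz_t,q_t-q_{t+k}\rangle .
\end{align*}
In the second term, the summands with $t>k$ vanish, so the inner sum is at most $|D|B^2\min\{k,n\}$ in absolute value. The variation of $q$ over one period is at most $2V[1,n]$. Hence the last inner sum is at most $2|D|B\,V[1,n]\min\{k,n\}$. Combining these bounds with (\ref{tail}) and (\ref{low}) proves the lemma.

\subsection{Proof of Lemma 3}
Every $E$-sequence has $\langle D_0z_t,r_t\rangle=0$. Thus $c\|z_t\|^2\le\langle D_0z_t,Az_t\rangle=\langle D_0z_t,q_t\rangle$, which yields
\begin{equation}\label{stab}
\|z_t\|+\|r_t\|\le C\|q_t\|.
\end{equation}
This proves the first claim.

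For $t\in[a,b]$, put $\tilde z_t=z_t-z_a$ and $\tilde r_t=r_t-r_b$. This is again an $E$-sequence, and $A\tilde z_t-\tilde r_t=A(z_b-z_a)+q_t-q_b$. By (\ref{stab}), its terms have norm at most
\[
B=C\big(\|z_b-z_a\|+\min\{2,V[a,b]\}\big).
\]
Write $Y[a,b]=\|z_b-z_a\|^2+V[a,b]$. Since $B\le C$, one has $B(B+V[a,b])\le CY[a,b]$. Applying Lemma~\ref{l2} with $D_0$, for which the last term vanishes, gives
\begin{equation}\label{crude}
Q[a,b]\le C(b-a)^{g_0}Y[a,b]
\end{equation}
for all $a<b$, where $g_0=\frac2\pi\angle(D_0^\top A)<1$.

For $D$, the terms $\delta_t=|\langle D\tilde z_t,\tilde r_t\rangle|$ need not vanish. One has $\delta_a=\delta_b=0$. For $a<t<b$, the orthogonality relations give
\[
\langle D\tilde z_t,\tilde r_t\rangle=\langle D(z_t-z_{t-1}),\,r_t-r_{t+1}\rangle .
\]
Since $r_t=Az_t-q_t$ and $\|z_t\|\le C$, it follows that $\sum_t\delta_t\le C(Q[a,b]+V[a,b])$.

Fix an integer $k\ge1$. Some residue class modulo $k$ carries at most a fraction $1/k$ of $\sum_t\delta_t$. Consider the subsequence formed by $a$, $b$ and the members of this class between them. Let $Q'$ be the sum of its squared increments. Lemma~\ref{l2}, applied to this subsequence of $(\tilde z_t,\tilde r_t)$, gives
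\[
Q'\le C(b-a)^gY[a,b]+\frac Ck\,Q[a,b].
\]
The gaps of the subsequence have length at most $k$. Applying (\ref{crude}) to each gap gives $Q[a,b]\le Ck^{g_0}(Q'+V[a,b])$. Therefore
\[
Q[a,b]\le Ck^{g_0}(b-a)^gY[a,b]+Ck^{g_0-1}Q[a,b],
\]
with $C$ independent of $k$. Choosing $k$ so that $Ck^{g_0-1}\le1/2$ proves the lemma.

\subsection{Proof of Lemma 4}
For a Hermitian matrix function $F$ with $\int_0^\infty\min\{1,\xi\}|F(\xi)|\,\mathrm d\xi<\infty$, define
\[
\Gamma_F(\tau)=\Real\int_0^\infty(1-e^{\iota\tau\xi})F(\xi)\,\mathrm d\xi .
\]
Note that $\Gamma_F(-\tau)=\Gamma_F(\tau)^\top$. If $F\succeq0$, the kernel
\[
\Ex[Z(u)Z(v)^\top]=\Real\int_0^\infty(e^{\iota u\xi}-1)(e^{-\iota v\xi}-1)F(\xi)\,\mathrm d\xi
\]
is positive semidefinite, so it defines a centered Gaussian process. Expanding the product gives
\begin{multline}\label{cov}
\Ex[(Z(s)-Z(u))Z(v)^\top]\\=\Gamma_F(s)-\Gamma_F(u)-\Gamma_F(s-v)+\Gamma_F(u-v).
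\end{multline}

\emph{Step 1: one scale.} Let $P_\ell(\xi)=S_\ell\,\xi^{-1-\alpha_\ell}$ and $\Gamma_\ell=\Gamma_{P_\ell}$. For $\tau\ge0$ and $\alpha\in(0,1)$, a standard integral gives
\[
\int_0^\infty(1-e^{\iota\tau\xi})\xi^{-1-\alpha}\,\mathrm d\xi=c_\alpha e^{-\iota\pi\alpha/2}\tau^\alpha,\qquad c_\alpha>0.
\]
Hence (\ref{dual}) implies
\begin{equation}\label{zero}
[A\Gamma_\ell(\tau)]_{ij}=0\quad\text{for }\tau\ge0,\ (i,j)\in E_\ell .
\end{equation}

\emph{Step 2: truncation.} Let $\chi$ be smooth and even, equal to $1$ near $0$, and equal to $0$ outside $(-1,1)$. Put $F_L=P_L$. For $\ell<L$, put
\[
F_\ell(\xi)=-\frac1\pi\int_{\mathbb R}\chi(\tau)\Gamma_\ell(\tau)e^{-\iota\tau\xi}\,\mathrm d\tau .
\]
This function is Hermitian and bounded. Extend $P_\ell$ by $P_\ell(-\xi)=\overline{P_\ell(\xi)}$. The distributional Fourier transform of $\Gamma_\ell''$ is $\pi\xi^2P_\ell$, and that of $(\chi\Gamma_\ell)''$ is $\pi\xi^2F_\ell$. The difference $((1-\chi)\Gamma_\ell)''$ is smooth and $\mathcal O(|\tau|^{\alpha_\ell-2})$, so it is integrable. Therefore $|F_\ell-P_\ell|\le C\xi^{-2}$.

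In particular, $F_\ell$ is integrable. Fourier inversion and $\Gamma_\ell(0)=0$ then give $\Gamma_{F_\ell}=\chi\Gamma_\ell$. The same estimate and the boundedness of $F_\ell$ give, for $\xi>0$,
\begin{equation}\label{neg}
F_\ell(\xi)\succeq(1+\xi)^{-1-\alpha_\ell}S_\ell-C(1+\xi)^{-2}I .
\end{equation}
For $\ell=L$, this holds without the negative term.

\emph{Step 3: combining the scales.} For a small constant $\kappa>0$, let $\beta_L=1$ and $\beta_{\ell-1}=\kappa\beta_\ell(s_{\ell-1}/s_\ell)^{\alpha_\ell}$, and set
\[
F(\xi)=\sum_{\ell=1}^L\beta_\ell s_\ell F_\ell(s_\ell\xi).
\]
Then $\Gamma_F(\tau)=\sum_\ell\beta_\ell\Gamma_{F_\ell}(\tau/s_\ell)$. Since $1+s_\ell\xi\le(s_\ell/s_{\ell-1})(1+s_{\ell-1}\xi)$,
\[
\beta_\ell s_\ell(1+s_\ell\xi)^{-1-\alpha_\ell}\ge\kappa^{-1}\beta_{\ell-1}s_{\ell-1}(1+s_{\ell-1}\xi)^{-2}.
\]
For $\ell\ge2$ one has $S_\ell\succ0$. So, for small $\kappa$, the positive term of (\ref{neg}) at level $\ell$ dominates the negative term at level $\ell-1$. What remains is
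\begin{equation}\label{pos}
F(\xi)\succeq\beta_1s_1(1+s_1\xi)^{-1-\alpha_1}S_1\succeq0 .
\end{equation}
Let $Z$ be the process associated with $F$.

The truncated terms vanish at $\tau=s_L$, so $\|Z(s_L)\|^2=2\operatorname{tr}\Gamma_L(1)$. This proves (a).

The quantity in (b) equals $\int_0^\infty4\sin^2(s_0\xi)\sum_{i\le N}F_{ii}(\xi)\,\mathrm d\xi$. Restrict the integral to $[1/s_0,2/s_0]$. By (\ref{pos}) and the last claim of Lemma~\ref{l1}, it is at least $c\beta_1(s_0/s_1)^{\alpha_1}$. This proves (b).

For (c), use (\ref{cov}) with $s=s_L$. All four arguments are at least $u-v$. A level with $(i,j)\in E_\ell$ contributes zero by (\ref{zero}). Any other level has $\ell<L$ and $s_\ell\le h_{ij}\le u-v$, so it contributes zero because of the factor $\chi$.

\subsection{Proof of Theorem 1}
For an integer $s\ge1$, consider the sum of squared increments of $z^*$ along an arithmetic progression in $[T]$ with step $s$. Let $U(s)$ be $K$ plus the largest such sum. By (\ref{eq}) and Assumption~\ref{a3}, $(z_t^*,r_t)$ is an $E(s)$-sequence along every such progression.

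Choose $D\in\mathcal D(E(s))$ whose exponent $g$ is at most $\gamma(s)+\varepsilon$, with $g=\gamma(s)$ whenever the infimum is attained. There are finitely many link sets, so the constants are uniform. Cut the progression into blocks of $n$ steps and at most one shorter block. Lemma~\ref{l3} and Assumption~\ref{a2} give
\begin{equation}\label{rec}
U(s)\le Cn^g\,U(ns).
\end{equation}

Start from $s=d$. While $s<T/K$, let $s'$ be the smallest element greater than $s$ of the set $\{T/K\}\cup\{h_{ij}\}$. Apply (\ref{rec}) with $n=\lceil s'/s\rceil\le2s'/s$, and replace $s$ by $ns$. After at most $p^2+1$ steps one has $s\ge T/K$, and then $U(s)\le CK$.

The intervals $[s,s')$ used in this procedure are disjoint, and $\gamma$ is constant on each of them. A step with $s\ge h_{\max}$ has $g=0$. Every other step has $[s,s')\subseteq[d,T_0)$. Multiplying the inequalities gives $d\,U(d)\le C\Psi(T_0/d)^\varepsilon$.

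Summing over the $d$ residue classes gives $\sum_{t>d}\|z_t^*-z^*_{t-d}\|^2\le d\,U(d)$. Cluster $i$ may play $0$ for $t\le d$ and $x^*_{i,t-d}$ afterwards. By (\ref{reg}), this rule has regret at most $Cd+Cd\,U(d)$. Algorithm~1 does at least as well, which proves the theorem.

\subsection{Proof of Theorem 2}
Take $\mathcal H_{i,t}=\mathcal F_{i,t-d}$ throughout.

For (a), use $K$ consecutive blocks of $d$ rounds. On each block let $z_t^*=\pm ce_1$, with independent fair signs, and keep $z_t^*$ constant after the last block. Put $q_t=Az_t^*$, with $c$ small enough that $\|q_t\|\le1/2$. Reveal each sign to all indices at the start of its block. This is an environment. During the $K$ blocks, the current sign is independent of $\mathcal H_{1,t}$, so (\ref{reg}) gives $\mathcal R(T)\ge cKd$.

If $L=0$ or $s_L<4d$, then $\Psi\le4Kd$, and (a) suffices. Otherwise, let $\alpha_1=1-\gamma(E_1)$ and take $S_1$ from Lemma~\ref{l1}. For $\ell\ge2$, choose $\alpha_\ell\in(0,1)$ with $\gamma(E_\ell)-\varepsilon<1-\alpha_\ell<\gamma(E_\ell)$, and take $S_\ell\succ0$ by regularity. Let $Z$ be given by Lemma~\ref{l4}, multiplied by a constant so that $\|AZ(s_L)\|\le1/2$. Put $n=\lfloor s_L/(4d)\rfloor\ge1$.

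An episode consists of $n$ blocks of $d$ rounds. In block $k=0,\dots,n-1$, set
\[
q_t=AZ(s_L),\qquad z_t^*=Z(u_k),\qquad u_k=4dk+2d\sigma_k,
\]
where the $\sigma_k\in\{0,1\}$ are fair coins, independent of each other and of $Z$. Run $K$ independent episodes, which take $Knd\le T$ rounds. In the remaining rounds, keep the last $q_t$ and put $z_t^*=A^{-1}q_t$, so that $r_t=0$. Let $\mathcal F_{i,t}$ be generated by the coins up to round $t$ and by all $z^*_{j,t'}$ with $t'+h_{ij}\le t$. Assumptions~\ref{a2}--\ref{a4} hold by construction.

To verify (\ref{eq}), condition on all the coins. The remaining variables are then centered and jointly Gaussian. In block $k$, the residual $r_{i,t}=[A(Z(u_k)-Z(s_L))]_i$ is independent of earlier episodes. Consider an observed variable $z^*_{j,t'}=Z_j(u_{k'})$ from the current episode. Then $h_{ij}\le t-t'<s_L$, so $(i,j)\in E_L$. If $h_{ij}\le d$, then $(i,j)\in E_1$. If $h_{ij}>d$, then $k-k'\ge\lfloor h_{ij}/d\rfloor\ge h_{ij}/(2d)$, and hence
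\[
u_k-u_{k'}\ge2d(k-k')\ge h_{ij}.
\]
In both cases, Lemma~\ref{l4}(c) shows that $r_{i,t}$ is uncorrelated with the observation. By joint Gaussianity it is independent of all the observations together, which proves (\ref{eq}).

During block $k$, all delayed information is determined by the Gaussian processes and the earlier coins. The coin $\sigma_k$ is independent of these. Hence every decision rule satisfies
\[
\|x_t-x_t^*\|^2\ge\tfrac14\|X(4dk+2d)-X(4dk)\|^2 .
\]
Since $nd\ge s_L/8$, equation (\ref{reg}) and Lemma~\ref{l4}(b) give
\[
\mathcal R(T)\ge cKs_L\prod_{\ell}\Big(\frac{s_{\ell-1}}{s_\ell}\Big)^{\alpha_\ell}
=cKd\prod_\ell\Big(\frac{s_\ell}{s_{\ell-1}}\Big)^{1-\alpha_\ell}.
\]
This equals $c\Psi$ when $L=1$, and it is at least $c\Psi(T_0/d)^{-\varepsilon}$ in general.

\subsection{Proof of Corollary 2}
For (a), take $D=W$ or $D=J$, respectively. In the first case, $WJ$ is congruent to the symmetric matrix $W^{1/2}JW^{-1/2}$. Its eigenvalues are those of $J$, which have positive real parts. Hence $WJ\succ0$.

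For (b), let $i,j$ be non-adjacent, and let $J=I+w(e_ie_j^\top-e_je_i^\top)$ with $w>0$. The choice $D=I$ has phase $\arctan w$. For $v=e_i+\iota e_j$ and any $D\in\mathcal D(E)$, one has $v^*D^\top Jv=(1+\iota w)(D_{ii}+D_{jj})$. Thus $\gamma(E)=\frac2\pi\arctan w$.

For (c), suppose that $\gamma(E)=0$. Normalize a minimizing sequence in (\ref{gamma}) and pass to a limit. This gives $D\in\mathcal D(E)$ with $|D|=1$ and $D^\top J=J^\top D$. Let $\rho\ge1$ be the rank of $D$.

For fixed $D$, the image of the linear map $J\mapsto D^\top J-J^\top D$ consists of the skew forms that vanish on $\ker D\times\ker D$. Its kernel therefore has codimension $\rho(2N-\rho-1)/2\ge\rho(N-1)/2$.

On the other hand, $\rho$ rows span the row space of $D$. So $D$ has at most $\rho(\Delta+1)$ nonzero columns, and hence at most $\rho(\Delta+1)^2$ nonzero entries. The normalized matrices of rank $\rho$ in $\mathcal D(E)$ thus form a semialgebraic set of dimension less than $\rho(\Delta+1)^2\le\rho(N-1)/2$. The set of pairs $(D,J)$ with $D^\top J$ symmetric then has dimension less than $N^2$ for every $\rho$. Its projection onto the $J$ coordinate has measure zero.

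\subsection{Proof of Corollary 3}
Reversing time turns mergers into splits and preserves the sum, so it suffices to consider splits. Give $[\nu]$ the uniform distribution, and let $\mathcal F_{i,t}$ be generated by the clusters of role $i$ at round $t$. The first-order conditions of the clusters are exactly (\ref{eq}). Theorem~\ref{t1}, with $K=d=1$ and $h_{ij}=\infty$ for $i\ne j$, gives the upper bound.

If $\gamma_0=0$, the lower bound follows by splitting two markets with opposite $\theta$. Otherwise, apply Lemma~\ref{l4} with $L=1$, $s_0=1/2$, $s_1=T$ and $\alpha_1=1-\gamma_0$. Put $x_t^*=Z(t)$ and $\theta=JZ(T)$, and let $\mathcal F_{i,t}$ be generated by $Z_i(1),\dots,Z_i(t)$. Then (\ref{eq}) holds, $\|\theta\|\le C$, and the squared increments sum to at least $cT^{\gamma_0}$.

It remains to pass to a finite uniform space. Replace each $Z_i(u)$ in the generators by increasingly fine nested finite quantizations. For each quantization, the resulting finite $\sigma$-fields still increase with $t$. Let $\mathcal V_t$ be the corresponding space of strategy profiles, and let $x_t'$ be its equilibrium. Since $J(x_t^*-x_t')\perp\mathcal V_t$, strong monotonicity gives $\|x_t'-x_t^*\|\le C\operatorname{dist}(x_t^*,\mathcal V_t)$. This distance tends to zero as the quantization is refined.

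Fix a sufficiently fine quantization. Replace $\theta$ by its conditional expectation given all the quantized variables, which changes no equilibrium and does not increase $\|\theta\|$. The probability space can now be taken finite. The equilibria depend continuously on the positive probabilities of its atoms, so these may be taken rational. Splitting the atoms into equally likely markets and rescaling $\theta$ by a constant proves the lower bound.

\end{document}
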